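\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Identification and Optimal Estimation of Peer Effects\\
with Unrestricted Group Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear-in-means model when the members of each group are
independent draws from a distribution that is specific to the group and
completely unknown. This allows for sorting on unobservables, endogenous
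covariates, and group effects that differ across members. We show that
endogenous and contextual peer effects are nevertheless point identified, from
a single group size and without instruments. It suffices that groups have at
least three members, that the observables are not collinear within groups, and
that the outcome is bounded on one side. Boundedness can be weakened to a tail
lighter than double exponential, and this threshold is sharp. With $R$ groups
of size $m$ and bounded data, the minimax risk is of exact order
$1/\log(e+m^{-1}\log R)$. We then construct a confidence set that is valid in
finite samples over the whole model and is much smaller away from the worst
case. If $m\ge4$ and the data happen to follow an additive random group effects
model with non-Gaussian errors, bounded or not, the set shrinks at the rate
$(m^2/R)^{1/4}$. When the group effect has a smooth density, no valid
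confidence set shrinks faster.
\end{abstract}

\section{Introduction}

Members of a group may have similar outcomes because they influence each other,
because they share an environment, or because similar people chose the same
group. \citet{manski} called the last two channels correlated effects. Methods
that separate them from peer effects rest on a model of what the correlated
effects can do. Usually they are allowed to add one constant to the outcome
equation of every member. This rules out a teacher who helps weak students more
than strong ones, and a school whose admission rule cuts off the lower tail of
ability.

Our starting point is the random group effects model of \citet{kpz}, henceforth
KPZ. They show that the estimators of \citet{graham} and \citet{lee} derive
from restrictions on the within-group and between-group variances, and they
combine these restrictions in a quasi maximum likelihood estimator.
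Identification comes from comparing groups of different sizes or types. It
needs an additive group effect, and it needs some variance component to be the
same in the groups being compared. KPZ leave aside dependent individual errors
and error variances that differ from group to group. A natural question is how
much can be learned about peer effects when all of these restrictions are
dropped.

We give each group its own unknown joint distribution of unobservables and
covariates, and assume only that its members are independent draws from that
distribution. The incidental parameter of a group is thus a probability
measure. We obtain three results.

First, endogenous and contextual effects are point identified when groups have
at least three members, a rank condition holds, and the outcome is bounded above
or below. We also determine how far boundedness can be relaxed. Two parameter
values can fit the same data only if both tails of the outcome are at least as
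heavy as $\exp(-e^{Ct})$ for some $C$, and for every $C$ there is an example of
non-identification with tails that light.

Second, we find the minimax rate for bounded data, jointly in the number of
groups $R$ and the group size $m$. It is $1/\log(e+m^{-1}\log R)$. Uniformly
consistent estimation is therefore possible if and only if $m=o(\log R)$, and in
the worst case it is extremely slow.

Third, a researcher need not pay the worst-case price at other distributions.
We give one confidence set with finite-sample coverage over the entire model.
Suppose that $m\ge4$ and that the data in fact have the additive structure of
KPZ, with non-Gaussian errors. Then the set shrinks to the true value at the
rate $(m^2/R)^{1/4}$, although its validity does not use that structure. We
prove a matching lower bound.

Several strands of earlier work are related. \citet{lee}, \citet{ddf} and
\citet{bdf} allow additive fixed effects and use variation in group size or
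network structure. \citet{cf} and \citet{zeng} do not need size variation. They
use random assignment within pools, and their variance restrictions exclude
shocks at the level of the peer group. \citet{pf} extends Graham's approach to
higher moments, in a linear model with independent teacher and student effects.
\citet{bd} and \citet{ss} allow sorting on unobservables and correct for it with
a model of group choice. We use neither additivity, random assignment, nor a
choice model.

The closest antecedent in method is \citet{vg}. They test for contagion in
panels of linked pairs by asking whether the observed law lies in a convex set of
mixtures, and obtain bounds. The mixtures in our setting are mixtures of i.i.d.\
laws, which form a proper subset of the exchangeable laws of a finite vector
\citep{df}. That non-Gaussianity identifies linear latent variable models goes
back to \citet{reiersol}, and Appendix~\ref{app:add} uses a functional equation
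of the kind studied in \citet{klr}. Slow rates under identification from the
edge of the support are familiar from \citet{chamberlain} and \citet{kt}, and
fourth-root rates from mixture models \citep{chen}. Our lower bound for
confidence sets follows the two-point reasoning of \citet{low}. The new tools are
a replacement argument, explained in the next section, and a construction showing
that its quantitative form is sharp.

Section~\ref{sec:simple} treats the model without covariates.
Section~\ref{sec:general} adds covariates and defines the estimator and the
confidence set. Section~\ref{sec:theory} states the theorems, and
Section~\ref{sec:concl} concludes. The appendix contains the proofs.

\section{Peer Effects with Unrestricted Group Effects}\label{sec:simple}

There are $R$ groups, each with $m\ge2$ members. The outcome of member $i$ of
group $r$ satisfies
\begin{equation}\label{eq:simple}
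y_{ir}=\lambda\bar y_{(-i)r}+u_{ir},\qquad
\bar y_{(-i)r}=\frac1{m-1}\sum_{j\ne i}y_{jr},
\end{equation}
with $|\lambda|<1$. We drop the index $r$ when discussing one group. By the
\emph{characteristics} of a member we mean $u_{ir}$, together with the member's
covariates once these are introduced.

\begin{assumption}\label{as:mix}
Groups are independent. For each $r$ there is a probability distribution $F_r$,
fixed or random, such that conditionally on $F_r$ the characteristics of the $m$
members are i.i.d.\ with distribution $F_r$.
\end{assumption}

Nothing is assumed about the $F_r$. The specification
$u_{ir}=\alpha_r+\epsilon_{ir}$ of KPZ, with errors identically distributed
within each type of group, is the case in which the $F_r$ of a given type are
translates of one another. Assumption~\ref{as:mix} also covers
$u_{ir}=h_r(\epsilon_{ir})$, where $\epsilon_{ir}$ is a vector of traits drawn
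from whatever subpopulation selects into group $r$, and $h_r$ is an arbitrary
production function. It does exclude groups that are deliberately balanced, and
friends who join a group together. Some restriction of this kind is needed. If
the $u_{ir}$ were only assumed exchangeable, every $\lambda$ would fit every
exchangeable outcome distribution.

Let $\pi=m\lambda/(m-1+\lambda)$ and $v_i=y_i-\pi\bar y$, where $\bar y$ is the
group mean. Then $v_i=u_i(m-1)/(m-1+\lambda)$, so the model says exactly that
$v_1,\dots,v_m$ are conditionally i.i.d. For second moments this implies only
$\operatorname{Cov}(v_1,v_2)\ge0$. That is an upper bound on $\lambda$, and it
can never establish that peer effects are positive. Higher moments say more. Let
$m\ge4$ and $d_{ij}=(y_i-y_j)^2$, and suppose that fourth moments exist. The
Cauchy--Schwarz inequality for the conditional mean and the conditional variance
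of $v_i$ gives
\begin{equation}\label{eq:cs}
\operatorname{Cov}(d_{12},\,y_3-\pi\bar y)^2\le
\operatorname{Cov}(d_{12},d_{34})\,
\operatorname{Cov}(y_1-\pi\bar y,\,y_2-\pi\bar y).
\end{equation}
The factor $\operatorname{Cov}(d_{12},d_{34})$ is observable. It measures how
much the dispersion of $F_r$ varies across groups, so the data limit what
correlated effects can explain. If this factor is zero, \eqref{eq:cs} becomes an
instrumental variables equation with $d_{12}$ as the instrument.

The full set of restrictions gives point identification even when the $F_r$
differ in arbitrary ways.

\begin{lem}\label{lem:simple}
Suppose that \eqref{eq:simple} and Assumption~\ref{as:mix} hold, that $m\ge3$,
and that $P(y_1\ne y_2)>0$. If the outcome is bounded below or above, then the
distribution of $(y_1,\dots,y_m)$ determines $\lambda$.
\end{lem}

The reason is as follows. If a group can occur, then so can the group in which
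member 2 is replaced by a copy of member 3, because members are independent draws
from the same distribution. By \eqref{eq:simple}, this replacement changes the
outcome of each remaining member by
\[
\frac{\lambda}{1-\lambda}\,\frac{y_3-y_2}{m-1}.
\]
Now suppose that $\lambda$ and $\tilde\lambda$ both fit the data. After one
replacement we have a point $(a,a,b,\dots)$ in the support with $a\ne b$. Replace
member 2 by a copy of member 3, and compute the new outcomes with
$\tilde\lambda$. Then replace member 2 by a copy of member 1, and compute the new
outcomes with $\lambda$. We are still in the support, and we are back at the
original point except that every outcome has moved by
\[
\Big(\frac{\tilde\lambda}{1-\tilde\lambda}-\frac{\lambda}{1-\lambda}\Big)
\frac{b-a}{m-1}.
\]
The cycle can be repeated, and exchanging the roles of $\lambda$ and
$\tilde\lambda$ reverses its direction. Unless $\tilde\lambda=\lambda$, the
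outcome is unbounded on both sides. The argument does not require the $F_r$ to
have a common support or a common endpoint.

\section{General Model}\label{sec:general}

We now add a vector $x_{ir}$ of $p-1\ge0$ covariates and a contextual effect
$\beta$:
\begin{equation}\label{eq:model}
y_{ir}=\lambda\bar y_{(-i)r}+\bar x_{(-i)r}'\beta+u_{ir}.
\end{equation}
Assumption~\ref{as:mix} applies to $(u_{ir},x_{ir}')'$. The term $u_{ir}$ absorbs
the effects of own covariates and of group covariates, in any functional form.
The covariates may be endogenous, and no exclusion restriction is imposed. The
parameter of interest is $\theta=(\lambda,\beta')'$.

\begin{assumption}\label{as:theta}
The true value $\theta_0$ lies in
$\Theta=[-\bar\lambda,\bar\lambda]\times[-\bar\beta,\bar\beta]^{p-1}$, where
$0<\bar\lambda<1$ and $0<\bar\beta<\infty$.
\end{assumption}

Write $w_{ir}=(y_{ir},x_{ir}')'\in\RR^p$ and
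$W_r=(w_{1r},\dots,w_{mr})\in\RR^{mp}$, with group mean $\bar w_r$. Let $e_1$ be
the first unit vector of $\RR^p$. For $k\in\RR^p$ let $k_y=e_1'k$, and let $|k|$
be the Euclidean norm. Define
\[
T_kW=(w_i-e_1k'\bar w)_{i=1}^m,\qquad
\pi(\theta)=\frac{m\theta}{m-1+\lambda},\qquad
N_m(\theta)=\begin{pmatrix}\frac{m-1}{m-1+\lambda}&\frac{-\beta'}{m-1+\lambda}\\[2pt]
0&I_{p-1}\end{pmatrix}.
\]
Equation \eqref{eq:model} states that the $i$th entry of $T_{\pi(\theta)}W_r$ is
$N_m(\theta)(u_{ir},x_{ir}')'$. Let $\cM_m$ be the set of mixtures
$\int F^{\otimes m}\,d\Pi(F)$ of i.i.d.\ laws on $(\RR^p)^m$, and write $TP$ for
the image of a law $P$ under a map $T$. Since $N_m(\theta)$ is invertible, the
laws of $W_r$ that are compatible with $\theta$, and the identified set, are
\[
\cP_m(\theta)=\{P:T_{\pi(\theta)}P\in\cM_m\},\qquad
\Theta_I(P)=\{\theta\in\Theta:P\in\cP_m(\theta)\}.
\]
The law $P_r$ of $W_r$ may depend on $r$. Because $\cP_m(\theta_0)$ is convex, it
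contains the average $\bar P=R^{-1}\sum_rP_r$.

Our estimator minimizes a distance to $\cP_m(\theta)$. Let
$J=\lfloor R^{1/(4mp)}/2\rfloor$. Partition $[-J,J]^{mp}$ into cubes of side
$1/J$, and take its complement as one more cell. If $J=0$, use the single cell
$\RR^{mp}$. There are at most $R^{1/2}$ cells. With $\hat P$ the empirical law of
$W_1,\dots,W_R$, put
\[
D_R(P,\tilde P)=\sum_{\text{cells }A}|P(A)-\tilde P(A)|,\qquad
Q_R(\theta)=\inf_{P\in\cP_m(\theta)}D_R(\hat P,P).
\]
Let $\hat\theta\in\Theta$ be a function of the cell counts with
$Q_R(\hat\theta)\le\inf_\Theta Q_R+1/R$. For a confidence level $1-\delta$, let
\[
\hat C_1=\{\theta\in\Theta:Q_R(\theta)\le2R^{-1/4}/\delta\}.
\]

We sharpen $\hat C_1$ with bounded analogues of \eqref{eq:cs}. Let $m\ge4$ and
$m_4=\lfloor m/4\rfloor$. For $s,t\in\RR^p$, $\tau=s+t$, and a complex number $c$
with $|c|\le2$, define
\begin{gather*}
\psi(w_1,w_2)=e^{\ii(s'w_1+t'w_2)}-c\,e^{\ii\tau'w_1},\\
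H(W)=\frac1{m_4}\sum_{j=1}^{m_4}\psi(w_{4j-3},w_{4j-2}),\qquad
H^\dagger(W)=\frac1{m_4}\sum_{j=1}^{m_4}\psi(w_{4j-1},w_{4j}),
\end{gather*}
and $K(W)=\operatorname{Re}\big[H(W)\overline{H^\dagger(W)}\big]$. Adding a
common vector $a$ to all the $w_i$ multiplies $H$ and $H^\dagger$ by
$e^{\ii\tau'a}$, so $K(T_kW)=K(W)$. Under a law in $\cM_m$, the statistics $H$
and $H^\dagger$ are conditionally independent with the same conditional mean.
Jensen's inequality gives
\begin{equation}\label{eq:mi}
\big|E_PH(T_{\pi(\theta)}W)\big|^2\le E_PK(W)
\qquad\text{for all }P\in\cP_m(\theta).
\end{equation}

Fix an enumeration $(s_l,t_l)$, $l\ge1$, of the pairs with rational coordinates.
From the first $\lfloor R/2\rfloor$ groups compute
\[
\hat c_l=\frac{\sum_r\exp\{\ii(s_l'w_{1r}+t_l'w_{2r}-\tau_l'w_{3r})\}}
{\sum_r\exp\{\ii\tau_l'(w_{1r}-w_{3r})\}},
\]
and replace it by zero if it is undefined or exceeds 2 in modulus. When group
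effects are additive, this choice aims at the value of $c$ for which the right
side of \eqref{eq:mi} vanishes. Let $H_l$ and $K_l$ be the statistics for
$(s_l,t_l,\hat c_l)$, and let $\mathbb E_2$ denote the average over the remaining
$R_2$ groups. Put
\[
b_R=\frac{\min\{1,m/\sqrt R\}}{18},\qquad
\kappa_l=\log\frac{10\cdot2^l}{\delta},\qquad
\hat V_l=\max\Big\{0,\ \mathbb E_2(K_l+b_RK_l^2)+\frac{\kappa_l}{b_RR_2}\Big\},
\]
and
\[
\hat C_2=\Big\{\theta\in\Theta:\ \big|\mathbb E_2H_l(T_{\pi(\theta)}W)\big|\le
\hat V_l^{1/2}+6(\kappa_l/R_2)^{1/2}\text{ for all }l\Big\}.
\]
Since $|H_l|\le3$, only finitely many of these inequalities can bind. For $m<4$
set $\hat C_2=\Theta$. Our confidence set is $\hat C=\hat C_1\cap\hat C_2$.

\begin{rem}
If the group means in \eqref{eq:model} include the individual, as in
\citet{graham}, all results hold with $\pi(\theta)=\theta$ and $N_m=I_p$. They do
not apply to the model of \citet{manski} with population means, since those are
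absorbed by $F_r$. If several group sizes are present, the results apply to each
size separately, and the distribution of $F_r$ may depend on size in any way.
\end{rem}

\section{Theoretical Results}\label{sec:theory}

Assumptions~\ref{as:mix} and~\ref{as:theta} are maintained throughout. The
conditions for identification concern only the distribution $P$ of the
observables.

\begin{assumption}\label{as:rank}
$P(\omega'(w_1-w_2)\ne0)>0$ for every nonzero $\omega\in\RR^p$.
\end{assumption}

\begin{assumption}\label{as:tail}
For at least one choice of sign the following holds. For every $C>0$ there are
arbitrarily large $t$ with $P(\pm y_1>t)\le\exp(-e^{Ct})$.
\end{assumption}

Assumption~\ref{as:rank} excludes collinearity within groups.
Assumption~\ref{as:tail} holds for every nonnegative outcome. The bound must be a
feature of outcomes that satisfy \eqref{eq:model}. Censoring an unbounded outcome
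would in general violate the model.

\begin{thm}\label{thm:id}
(a) Let $m\ge3$, and let $P\in\cP_m(\theta_0)$ satisfy Assumptions~\ref{as:rank}
and~\ref{as:tail}. Then $\Theta_I(P)=\{\theta_0\}$.

(b) The conditions are sharp in the following sense.
\begin{enumerate}
\item[(i)] If $P\in\cP_m(\theta_0)$ violates Assumption~\ref{as:rank} and
$\theta_0$ is interior to $\Theta$, then $\Theta_I(P)\ne\{\theta_0\}$.
\item[(ii)] For $m=2$ there is a law with bounded support that satisfies
Assumption~\ref{as:rank} and is compatible with two values of $\lambda$.
\item[(iii)] For every $m\ge3$ and $C>0$ there is a law that satisfies
Assumption~\ref{as:rank}, has $P(|y_1|>t)\le\exp(-e^{Ct})$ for all large $t$, and
is compatible with two values of $\lambda$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:id}. The double exponential arises because a
replacement of members can at worst square the probability of a small
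neighborhood. After $n$ of the cycles in Section~\ref{sec:simple}, outcomes have
moved by a multiple of $n|\tilde\theta-\theta|$, and the probability is still at
least $\exp(-me^{Cn})$. A sample of $R$ groups can detect this probability for
$n$ up to a multiple of $\log(m^{-1}\log R)$. This suggests the rate
\[
r^*(m,R)=\frac1{\log(e+m^{-1}\log R)},
\]
and the next theorem shows that it is exact. Fix $0<\underline v\le1/50$. Let
$\cB_m(\theta)$ be the set of $P\in\cP_m(\theta)$ that are supported by
$[0,1]^{mp}$ and for which the smallest eigenvalue of
$E_P(w_1-w_2)(w_1-w_2)'$ is at least $\underline v$.

\begin{thm}\label{thm:minimax}
There are constants $0<c<C<\infty$, depending only on $\Theta$ and
$\underline v$, such that for all $m\ge3$ and $R\ge1$,
\[
c\,r^*(m,R)\le\inf_{\check\lambda}\sup E|\check\lambda-\lambda_0|
\le\sup E|\hat\theta-\theta_0|\le C\,r^*(m,R).
\]
The infimum is over all estimators, and the suprema are over $\theta_0\in\Theta$
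and $P_1,\dots,P_R\in\cB_m(\theta_0)$. The lower bound holds already for
identically distributed groups.
\end{thm}

Because the worst case is so slow, it matters that inference adapts to the
distribution at hand. Let $B(W,\rho)$ be the closed cube in $\RR^{mp}$ with center
$W$ and side $2\rho$. A supremum over an empty set is taken to be zero.

\begin{thm}\label{thm:cs}
(a) For all $m\ge2$, $R\ge1$, $\theta_0\in\Theta$ and
$P_1,\dots,P_R\in\cP_m(\theta_0)$, we have $\Pr(\theta_0\in\hat C)\ge1-\delta$.

(b) In the setting of Theorem~\ref{thm:minimax},
$E\sup_{\theta\in\hat C}|\theta-\theta_0|\le C\,r^*(m,R)$, where $C$ now also
depends on $\delta$.

(c) Let $m$ be fixed and let all groups have law $P\in\cP_m(\theta_0)$. Then
$\sup_{\theta\in\hat C}\operatorname{dist}(\theta,\Theta_I(P))\to_p0$ as
$R\to\infty$.

(d) In (c), suppose also that $m\ge3$, that Assumption~\ref{as:rank} holds, and
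that $P$ has compact support $\mathcal S$. Suppose that for some $c_0,\nu>0$,
$P(B(W,\rho))\ge c_0\rho^\nu$ for all $W\in\mathcal S$ and $0<\rho\le1$. Then
$\sup_{\theta\in\hat C}|\theta-\theta_0|=O_p(R^{-a})$ for some $a>0$ depending
only on $m$, $p$ and $\nu$.
\end{thm}

Theorems~\ref{thm:minimax} and~\ref{thm:cs} are proved in
Appendix~\ref{app:rates}. Part (a) needs no identification, moment or support
condition. Part (d) shows that the logarithmic worst case requires extremely thin
regions of the support. Its mass condition holds, for example, if the support is
a polytope on which $W$ has a density bounded away from zero.

We finally return to the design that motivates KPZ. The next assumption describes
the process that generates the data. The researcher does not know it, and
$\Theta_I$ and $\hat C$ still refer to the unrestricted model.

\begin{assumption}\label{as:add}
$(u_{ir},x_{ir}')'=a_r+\xi_{ir}$. The $a_r$ are i.i.d., and the $\xi_{ir}$ are
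i.i.d.\ and independent of the $a_r$. Both laws have finite second moments and do
not depend on $m$ or $R$. For no $\omega\ne0$ is $\omega'\xi_{ir}$ Gaussian or
constant.
\end{assumption}

For example, let $u_{ir}=x_{ir}'\beta_2+\alpha_r+\epsilon_{ir}$, where covariates,
group effects and errors are mutually independent and each i.i.d. Suppose that
the covariates are bounded and have a nonsingular covariance matrix. By
Cram\'er's decomposition theorem, the last condition of Assumption~\ref{as:add}
then holds if and only if $\epsilon_{ir}$ is neither Gaussian nor constant. The
lower bound uses one more condition, which a Gaussian $\alpha_r$ with positive
variance satisfies when the errors have four moments.

\begin{assumption}\label{as:smooth}
$E|\xi_{ir}|^4<\infty$ and $a_r=\alpha_re_1+\tilde a_r$, with $\alpha_r$
independent of $\tilde a_r$. The density of $\alpha_r$ is $g^2$, where $g$ is
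positive and twice continuously differentiable, $\int(g'')^2<\infty$ and
$\int(g')^4/g^2<\infty$.
\end{assumption}

\begin{thm}\label{thm:add}
Suppose that Assumption~\ref{as:add} holds, and let $P$ be the law of $W_r$.

(a) For every $m\ge4$, $\Theta_I(P)=\{\theta_0\}$. If $R\to\infty$ and $m=m_R$ is
any sequence with $4\le m\le\sqrt R$, then
\[
\sup_{\theta\in\hat C}|\theta-\theta_0|=O_p\big((m^2/R)^{1/4}\big).
\]

(b) Suppose also that Assumption~\ref{as:smooth} holds, that $\theta_0$ is
interior to $\Theta$, and that $\delta<1/3$. There is a $c>0$ with the following
property. For all $m\ge4$ and $R\ge m^2$, every confidence set that has the
coverage property of Theorem~\ref{thm:cs}(a) contains, with probability at least
$1-3\delta$, two points whose values of $\lambda$ differ by at least
$c\,(m^2/R)^{1/4}$.
\end{thm}

The proof is in Appendix~\ref{app:add}. Part (a) uses only $\hat C_2$, which is
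defined by explicit sample averages. Under their restrictions KPZ obtain the rate
$R^{-1/2}$ for bounded group sizes. Theorem~\ref{thm:add} shows that validity
under all correlated effects lowers the attainable rate to $R^{-1/4}$, and no
further.

\begin{rem}
Gaussian errors must be excluded. Let $p=1$ and $v_i=a+\xi_i$ with
$\xi_i\sim N(0,\sigma^2)$. For $k<0$, the vector $(v_i-k\bar v)_i$ has the law of
$((1-k)a+Z+\xi_i)_i$, where $Z\sim N(0,(k^2-2k)\sigma^2/m)$ is independent of the
other terms. This law is in $\cM_m$. By Lemma~\ref{lem:T}(b) and its proof, every
$\lambda\in[-\bar\lambda,\lambda_0]$ is then in the identified set. Thus in the
Gaussian case, where the estimator of KPZ is efficient, some restriction beyond
Assumption~\ref{as:mix} is indispensable.
\end{rem}

\section{Conclusion}\label{sec:concl}

In finite groups, peer effects in the linear-in-means model can be separated from
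correlated effects without modeling the latter. Conditional independence of the
members gives point identification for outcomes that are bounded on one side, and
also for non-Gaussian additive designs. We have found the exact tail threshold,
the minimax rate for bounded data, and the best rate of a valid confidence set at
additive designs. The results are theoretical. The constants in $\hat C$ are
conservative, $\hat C_1$ involves an infinite-dimensional convex program, and we
report no simulations. Whether Theorem~\ref{thm:add}(a) extends to groups of three
is left open.

\appendix
\numberwithin{equation}{section}
\part*{Appendix}

\section{Preliminaries}\label{app:pre}

We write $\|W\|$ for the largest absolute entry of $W$, and $W\oplus t$ for the
result of adding $t$ to all $m$ outcomes in $W$. For a map $\sigma$ from
$\{1,\dots,m\}$ to itself, $\sigma W=(w_{\sigma(1)},\dots,w_{\sigma(m)})$, and
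$\overline{\sigma W}$ is its group mean. With $\pi=\pi(\theta)$, let
\[
\gamma=\gamma(\theta)=\frac{\pi}{1-\pi_y}=\frac m{m-1}\,\frac{\theta}{1-\lambda},
\qquad S_{\theta,\sigma}=T_\pi^{-1}\sigma T_\pi .
\]
The quantities $\tilde\pi$ and $\tilde\gamma$ correspond to $\tilde\theta$.
Unless stated otherwise, $c$ and $C$ denote positive constants that do not depend
on $m$ or $R$ and may change from line to line.

\subsection{Basic Properties of the Transformations}

\begin{lem}\label{lem:T}
The following hold for $m\ge2$ and $\theta,\tilde\theta\in\Theta$, with constants
that depend only on $\Theta$.

(a) There is an $L\ge1$ such that $T_\pi$ and $T_\pi^{-1}$ have operator norm at
most $L^{1/2}$.

(b) $T_{\tilde\pi}=T_kT_\pi$ for a vector $k$ with $k_y<1$ and
$c|\tilde\theta-\theta|\le|k|\le C|\tilde\theta-\theta|$. Also
$|\tilde\gamma-\gamma|\ge c|\tilde\theta-\theta|$.

(c) $S_{\theta,\sigma}W=\sigma W\oplus\gamma'(\overline{\sigma W}-\bar w)$.

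(d) $\cM_m$ is closed under weak convergence.
\end{lem}

\begin{proof}
Direct calculation gives $T_kT_\pi=T_{\pi+k-k_y\pi}$, and hence
$T_\pi^{-1}=T_{-\gamma}$. The vectors $\pi$ and $\gamma$ are uniformly bounded,
which gives (a).

For (b), take $k_y=(\tilde\pi_y-\pi_y)/(1-\pi_y)$ and
$k=\tilde\pi-\pi+k_y\pi$. Since $1-\pi_y=(m-1)(1-\lambda)/(m-1+\lambda)$ is
positive and bounded away from zero, $k_y<1$ and $|k|$ is of the order of
$|\tilde\pi-\pi|$. The map $\theta\mapsto\pi$ and its inverse
$\pi\mapsto(m-1)\pi/(m-\pi_y)$ are Lipschitz uniformly in $m$, the latter on
bounded subsets of $\{\pi_y<1\}$. Finally, $z=\theta/(1-\lambda)$ satisfies
$\theta=z/(1+z_y)$ with $1+z_y\ge1/2$, which gives the claim on $\gamma$.

For (c), note that $\sigma T_\pi W=\sigma W\oplus(-\pi'\bar w)$ and
$T_\pi(\sigma W\oplus t)=\sigma W\oplus\{(1-\pi_y)t-\pi'\overline{\sigma W}\}$,
and solve for $t$.

For (d), suppose that $\int F^{\otimes m}d\Pi_n$ converges weakly. The marginals
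$\int F\,d\Pi_n$ are tight, so by Markov's inequality the $\Pi_n$ are tight as
laws on the space of probability measures. Take a subsequential limit $\Pi$.
Since $F\mapsto F^{\otimes m}$ is weakly continuous, the limit law is
$\int F^{\otimes m}d\Pi$.
\end{proof}

\subsection{Replacing Members by Copies}

\begin{lem}\label{lem:copy}
Let $P\in\cP_m(\theta)$, and suppose that $\sigma$ takes no value more than
twice. Then for all $W$ and $\rho>0$,
\[
P\big(B(S_{\theta,\sigma}W,L\rho)\big)\ge P\big(B(W,\rho)\big)^2 .
\]
In particular, $S_{\theta,\sigma}$ maps the support of $P$ into itself.
\end{lem}

\begin{proof}
Let $V=T_\pi W$ and $Q=T_\pi P=\int F^{\otimes m}d\Pi$. Write
$B(V,L^{1/2}\rho)=A_1\times\dots\times A_m$ with $A_i\subset\RR^p$. By
Lemma~\ref{lem:T}(a) this set has $Q$-measure at least $P(B(W,\rho))$. Since
$F(A_i)\le1$, Jensen's inequality gives
\[
Q\big(B(\sigma V,L^{1/2}\rho)\big)=\int\prod_iF(A_{\sigma(i)})\,d\Pi
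\ge\int\prod_iF(A_i)^2\,d\Pi\ge P(B(W,\rho))^2 .
\]
The map $T_\pi^{-1}$ sends the cube on the left into
$B(S_{\theta,\sigma}W,L\rho)$.
\end{proof}

Call $P$ and $\tilde P$ \emph{$(h,\varepsilon)$-close} if
$P(B(W,\rho))\le\tilde P(B(W,\rho+h))+\varepsilon$ for all $W$ and $\rho$, and
the same holds with $P$ and $\tilde P$ exchanged. In the next two lemmas,
$m\ge3$, the laws $P\in\cP_m(\theta)$ and $\tilde P\in\cP_m(\tilde\theta)$ are
$(h,\varepsilon)$-close, and $P^\vee(A)=\max\{P(A),\tilde P(A)\}$.

Let $I_1,I_2,I_3$ be disjoint subsets of $\{1,\dots,m\}$ of equal size. For
$j=1,3$, let $\sigma_j$ map $I_2$ bijectively onto $I_j$ and fix all other
indices. Thus $\sigma_j$ replaces the members in $I_2$ by copies of those in
$I_j$. Put
\[
W^0=S_{\theta,\sigma_1}W,\qquad
\Delta=\frac1m(\tilde\gamma-\gamma)'\Big(\sum_{i\in I_3}w_i-\sum_{i\in I_1}w_i\Big).
\]

\begin{lem}\label{lem:chain}
Let $n\ge1$, $\rho>0$, $\rho\ge h$ and $0<\mu\le1/2$. If $P(B(W,\rho))\ge\mu$ and
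$\varepsilon\le\mu^{4^{2n+1}}$, then for each sign
\[
P^\vee\Big(B\big(W^0\oplus(\pm n\Delta),\,(2L)^{2n+1}\rho\big)\Big)\ge\mu^{4^{2n+1}}.
\]
\end{lem}

\begin{proof}
We have $\sigma_1W^0=W^0$ and $\sigma_1(\sigma_3W^0)=W^0$. The group mean of
$\sigma_3W^0$ exceeds that of $W^0$ by $m^{-1}(\sum_{I_3}w_i-\sum_{I_1}w_i)$.
Lemma~\ref{lem:T}(c) therefore gives, for every $t$,
\[
S_{\theta,\sigma_1}S_{\tilde\theta,\sigma_3}(W^0\oplus t)=W^0\oplus(t+\Delta),\qquad
S_{\tilde\theta,\sigma_1}S_{\theta,\sigma_3}(W^0\oplus t)=W^0\oplus(t-\Delta).
\]
So $W^0\oplus(\pm n\Delta)$ is reached from $W$ by $2n+1$ applications of these
four maps. Let $S$ be one of them. Suppose that $P^\vee(B(X,\rho_1))\ge\mu_1$,
where $\rho_1\ge h$, $\mu_1\le1/2$ and $\varepsilon\le\mu_1^2$. By closeness, both
laws give $B(X,2\rho_1)$ mass at least $\mu_1-\varepsilon\ge\mu_1^2$. By
Lemma~\ref{lem:copy}, $P^\vee(B(SX,2L\rho_1))\ge\mu_1^4$. Apply this step $2n+1$
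times.
\end{proof}

Let $G(W)$ be the average of $|(\tilde\gamma-\gamma)'(w_i-w_j)|$ over all pairs
$i\ne j$.

\begin{lem}\label{lem:tail}
Suppose that $P(\|W\|\le\bar K,\ G(W)\ge G_0)\ge q$, where $\bar K\ge1$ and
$G_0,q>0$. There is a constant $C_1$, depending only on $\bar K$, $q$ and
$\Theta$, with the following property. If $n\ge1$, $h\le e^{-C_1n}$ and
$\varepsilon\le\exp(-me^{C_1n})$, then for each sign
\[
P^\vee(\pm y_1\ge nG_0/5-C_1)\ge\exp(-me^{C_1n}).
\]
\end{lem}

\begin{proof}
Let $\rho=(2L)^{-(2n+1)}$. Cover $\{\|W\|\le\bar K\}$ by at most
$(3\bar K/\rho)^{mp}$ cubes of side $\rho$. By the pigeonhole principle there is a
point $W$ with $\|W\|\le\bar K$, $G(W)\ge G_0$ and
$P(B(W,\rho))\ge\mu:=q(\rho/(3\bar K))^{mp}$.

Put $z_i=(\tilde\gamma-\gamma)'w_i$ and $m_3=\lfloor m/3\rfloor\ge m/5$. Let $I_1$
index the $m_3$ smallest $z_i$, $I_3$ the $m_3$ largest, and $I_2$ any $m_3$
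others. For any $m_3$ disjoint pairs, the sum of the $|z_i-z_j|$ is at most
$\sum_{I_3}z_i-\sum_{I_1}z_i=m\Delta$. Averaging over all choices of pairs gives
$m_3G(W)\le m\Delta$, so $\Delta\ge G_0/5$.

Choose $C_1\ge L\bar K+1$ so large that $\rho\ge e^{-C_1n}$ and
$\mu^{4^{2n+1}}\ge\exp(-me^{C_1n})$ for all $m$ and $n$. By
Lemma~\ref{lem:chain}, the cube $B(W^0\oplus(\pm n\Delta),1)$ has
$P^\vee$-value at least $\exp(-me^{C_1n})$. Since $\|W^0\|\le L\bar K$, this cube
lies in the stated event.
\end{proof}

\subsection{A Distribution with Two Mixture Representations}

The next lemma shows that Lemma~\ref{lem:tail} cannot be improved in its
dependence on $n$ or on $m$. For $z\in\{0,1\}^m$ write $z_+=\sum_iz_i$.

\begin{lem}\label{lem:two}
For every $m\ge3$ there are an integer random variable $A$ and a random vector
$Z\in\{0,1\}^m$ with the following properties.

(a) The law of $Z$ given $A$ is a mixture of i.i.d.\ laws, and so is the law of
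$Z$ given $A+Z_+$.

(b) $\Pr(Z_1\ne Z_2)\ge1/5$.

(c) $\Pr(|A|>17mn)\le3\exp(-2^nm)$ for all integers $n\ge1$.
\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of sequences $j\mapsto\int q^j(1-q)^{m-j}d\nu(q)$,
$0\le j\le m$, where $\nu$ is a finite positive measure on $[0,1]$. This is a
closed convex cone, and it contains $j\mapsto x^j$ for every $x>0$. Consider real
arrays $f(a,j)$, with $a\in\mathbb Z$ and $0\le j\le m$, for which
$\|f\|_1=\sum_{a,j}\binom mj|f(a,j)|$ is finite. Define the closed convex cones
\[
\cC_1=\{f:(f(a,j))_j\in\mathcal K\text{ for all }a\},\qquad
\cC_2=\{f:(f(a-j,j))_j\in\mathcal K\text{ for all }a\}.
\]
If $f\in\cC_1\cap\cC_2$ and $\|f\|_1=1$, then $\Pr(A=a,Z=z)=f(a,z_+)$ satisfies
(a). We start from such an array with Gaussian tails in $a$. We then repeatedly
truncate it and restore membership in both cones with a much smaller correction.

\emph{Step 1: an interior point of $\mathcal K$.} Let $x_i=1+i/m$ for
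$0\le i\le m$, and $\Gamma(j)=17^m\sum_ix_i^j$. Fix $j_0$, and let $c_i$ be the
coefficient of $x^{j_0}$ in the $i$th Lagrange polynomial for the nodes
$x_0,\dots,x_m$. Interpolating $x^j$ gives $1\{j=j_0\}=\sum_ic_ix_i^j$. Moreover
\[
|c_i|\le\frac{3^mm^m}{i!\,(m-i)!}\le\frac{6^mm^m}{m!}\le(6e)^m\le17^m .
\]
Hence $\Gamma\pm1\{\cdot=j_0\}\in\mathcal K$. Also
$\sum_j\binom mj\Gamma(j)\le17^m(m+1)3^m\le102^m\le e^{6m}/4$.

\emph{Step 2: correction terms.} For $M\ge m$ and a point $(a_0,j_0)$, let
\[
\chi_{a_0,j_0}(a,j)=\Gamma(j)\exp\Big\{-\frac M{m^2}(a-a_0)(a+j-a_0-j_0)\Big\}.
\]
The exponent is affine in $j$ when $a$ is fixed, and also when $a+j$ is fixed.
Along each such line the array is therefore a positive combination of geometric
sequences. On the two lines through $(a_0,j_0)$ the exponent is zero. By Step 1,
\begin{equation}\label{eq:bump}
\chi_{a_0,j_0}\in\cC_1\cap\cC_2,\qquad
\chi_{a_0,j_0}\pm1\{\cdot=(a_0,j_0)\}\in\cC_1\cap\cC_2 .
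\end{equation}
With $x=a-a_0$ we have $x(x+j-j_0)\ge x^2-m|x|\ge m|x|-m^2$. For integers
$l\ge0$, $\sum_{|x|\ge lm}e^{-M|x|/m}\le4e^{-lM}$. Thus the arrays are summable,
and
\begin{equation}\label{eq:bumptail}
\big\|\chi_{a_0,j_0}1\{|a-a_0|\ge lm\}\big\|_1\le e^{6m+M-lM}\le e^{(7-l)M}.
\end{equation}

\emph{Step 3: the initial array.} Let $f_0$ have norm one and be proportional to
\[
\exp\Big\{-\frac{(a+j/2)^2}m+\frac{(j-m/2)^2}{4m}\Big\}
=\exp\Big\{-\frac{a(a+j)}m-\frac j4+\frac m{16}\Big\}.
\]
The second form shows that $f_0\in\cC_1\cap\cC_2$. The sums
$\vartheta_j=\sum_a\exp\{-(a+j/2)^2/m\}$ differ by at most one from
$\int e^{-x^2/m}dx$, which exceeds 3. So $\vartheta_j\ge2$, and the ratio of any
two of them is at most 2. If $Z$ is uniform on $\{0,1\}^m$ and $X$ is an
independent standard normal variable, Hoeffding's lemma gives
\[
E\exp\Big\{\frac{(Z_+-m/2)^2}{4m}\Big\}
=E\exp\Big\{\frac{X(Z_+-m/2)}{\sqrt{2m}}\Big\}\le Ee^{X^2/16}=\sqrt{8/7}.
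\]
Under $f_0$, each value of $Z$ therefore has probability at least
$2^{-m}\sqrt{7/8}/2$, and $\Pr(Z_1\ne Z_2)\ge0.23$. If $|a|>17m$, then
$|a+j/2|>16m$ and $(a+j/2)^2/m\ge16|a+j/2|$. Summing over $a$ for each $j$ gives
$\|f_01\{|a|>17m\}\|_1\le e^{-16m}$.

\emph{Step 4: iteration.} Let $t_n=17m(n+1)$ and $M_n=2^{n+1}m$. Suppose that
\begin{equation}\label{eq:ind}
f_n\in\cC_1\cap\cC_2,\qquad\|f_n1\{|a|>t_n\}\|_1\le e^{-8M_n},
\end{equation}
as is the case for $n=0$. Define
\[
f^{(1)}=f_n1\{|a|\le t_n+m\}\in\cC_1,\qquad
f^{(2)}=f_n1\{|a+j|\le t_n+m\}\in\cC_2 .
\]
Their difference $d=f^{(1)}-f^{(2)}$ is supported on $t_n<|a|\le t_n+2m$, and
$\|d\|_1\le e^{-8M_n}$. Using $M=M_n$ in Step 2, put
\[
\chi=\sum_{a_0,j_0}|d(a_0,j_0)|\,\chi_{a_0,j_0},\qquad
f_{n+1}=f^{(1)}+\chi=f^{(2)}+(\chi+d).
\]
By \eqref{eq:bump}, the first expression for $f_{n+1}$ is in $\cC_1$ and the
second is in $\cC_2$. For $|a|>t_{n+1}$ only $\chi$ contributes, and
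$|a-a_0|\ge15m$ in each of its terms. By \eqref{eq:bumptail} with $l=15$, this
tail has norm at most $e^{-16M_n}=e^{-8M_{n+1}}$. So \eqref{eq:ind} holds for all
$n$. By \eqref{eq:bumptail} with $l=0$,
\[
\|f_{n+1}-f_n\|_1\le e^{-8M_n}+e^{-8M_n}e^{7M_n}\le2e^{-M_n}.
\]
Since $M_0\ge6$, the $f_n$ converge to some $f\in\cC_1\cap\cC_2$ with
$\|f-f_n\|_1\le2.1e^{-M_n}$. In particular $\|f-f_0\|_1\le0.01$. Under
$f/\|f\|_1$ we obtain $\Pr(Z_1\ne Z_2)\ge0.22/1.01>1/5$ and
$\Pr(|A|>t_n)\le3e^{-M_n}$ for all $n\ge0$. These are (b) and (c).
\end{proof}

\section{Proofs of Lemma~\ref{lem:simple} and Theorem~\ref{thm:id}}\label{app:id}

Lemma~\ref{lem:simple} is the case $p=1$ of Theorem~\ref{thm:id}(a), since
$\bar\lambda<1$ is arbitrary.

\subsection{Proof of Theorem~\ref{thm:id}(a)}

Suppose that $\tilde\theta\in\Theta_I(P)$ and $\tilde\theta\ne\theta=\theta_0$.
Then $\tilde\gamma\ne\gamma$, and Assumption~\ref{as:rank} gives $P(G(W)>0)>0$.
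The hypothesis of Lemma~\ref{lem:tail} therefore holds for some $\bar K$, $G_0$
and $q$, with $\tilde P=P$ and $h=\varepsilon=0$. Taking
$n=\lfloor5(t+C_1)/G_0\rfloor+1$ shows that, with $C=5C_1/G_0+1$,
\[
P(\pm y_1>t)>\exp(-e^{Ct})
\]
for both signs and all large $t$. This contradicts
Assumption~\ref{as:tail}.\qed

\subsection{Proof of Theorem~\ref{thm:id}(b)}

(i) Let $\omega\ne0$ satisfy $\omega'(w_1-w_2)=0$ almost surely. Put
$\pi=\pi(\theta_0)$ and $V=T_\pi W$. By exchangeability,
$\omega'v_i=\omega'\bar v$ for all $i$. So
$T_{t\omega}V=(v_i-te_1\omega'v_i)_i$ has a law in $\cM_m$. For small $t\ne0$, the
vector $\pi+t(\omega-\omega_y\pi)$ equals $\pi(\tilde\theta)$ for some
$\tilde\theta\in\Theta$. It differs from $\pi$ because $\pi_y\ne1$.

In (ii) and (iii), let $\theta_1=(\lambda,0')'$ with $0<\lambda\le\bar\lambda$,
and let $\pi_y$ and $\gamma_y$ refer to $\theta_1$. All covariates are i.i.d.\
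Bernoulli$(1/2)$ and independent of the outcomes. Assumption~\ref{as:rank} then
holds as soon as $P(y_1\ne y_2)>0$. We give outcome laws that are compatible with
both $0$ and $\theta_1$.

(ii) Let $t_j=(j-\pi_y/2)/(1-\pi_y)$. Put mass $1/6$ on each of $(0,1)$, $(1,0)$,
$(0,0)$, $(1,1)$, $(t_0,t_0)$ and $(t_1,t_1)$. The first four points form an
i.i.d.\ law, and a point mass on the diagonal is also i.i.d. So the law is
compatible with $0$. After $\pi_y\bar y$ is subtracted, the first two and the last
two points form an i.i.d.\ law on $\{-\pi_y/2,1-\pi_y/2\}$, and the other two stay
on the diagonal. So the law is compatible with $\theta_1$.

(iii) Take $(A,Z)$ from Lemma~\ref{lem:two}, and let
\begin{equation}\label{eq:example}
y_i=Z_i-\frac{\gamma_y}mA,\qquad\text{so that}\qquad
y_i-\pi_y\bar y=Z_i-\frac{\pi_y}m(A+Z_+).
\end{equation}
Conditioning on $A$ shows that the law is compatible with $0$. Conditioning on
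$A+Z_+$ shows that it is compatible with $\theta_1$. Moreover
$P(|y_1|>1+17n\gamma_y)\le3\exp(-2^nm)$ for all $n\ge1$. The tail bound follows
once $\lambda$ is so small that $17\gamma_yC<\log2$.\qed

\section{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:cs}}\label{app:rates}

By independence of the groups, $\operatorname{Var}\hat P(A)\le\bar P(A)/R$. There
are at most $R^{1/2}$ cells, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ED}
ED_R(\hat P,\bar P)\le R^{-1/4}.
\end{equation}
The event $\mathcal E_R=\{D_R(\hat P,\bar P)\le R^{-1/8}\}$ thus has probability
at least $1-R^{-1/8}$. Note that $Q_R(\theta_0)\le D_R(\hat P,\bar P)$. By the
triangle inequality, on $\mathcal E_R$ the estimator $\hat\theta$ lies in the
nonrandom set
\[
U_R=\{\tilde\theta\in\Theta:D_R(\bar P,\tilde P)\le R^{-1/9}
\text{ for some }\tilde P\in\cP_m(\tilde\theta)\},
\]
once $R$ exceeds an absolute constant. Likewise $\hat C_1\subset U_R$ on
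$\mathcal E_R$, once $R$ exceeds a constant depending on $\delta$.

If $J\ge1$, $\bar P$ is supported by $[-J,J]^{mp}$, and
$D_R(\bar P,\tilde P)\le\varepsilon$, then the two laws are
$(1/J,\varepsilon)$-close. Indeed, the bounded cells that meet $B(W,\rho)$ are
contained in $B(W,\rho+1/J)$, and the unbounded cell has $\bar P$-measure zero.

\subsection{Upper Bound in Theorem~\ref{thm:minimax}, and Theorem~\ref{thm:cs}(b)}

Let $x=m^{-1}\log R$. Since $\Theta$ is bounded, we may assume that $x$ exceeds a
large constant. Then $R$ and $J$ are large, and $R^{-1/8}\le C/\log x$. It remains
to show that $|\tilde\theta-\theta_0|\le C/\log x$ for every
$\tilde\theta\in U_R$ other than $\theta_0$. Let $\tilde P$ be as in the
definition of $U_R$, and put $\theta=\theta_0$.

By convexity, $\bar P\in\cB_m(\theta_0)$. Under $\bar P$, the variable
$G(W)/|\tilde\gamma-\gamma|$ lies in $[0,\sqrt p]$ and has mean at least
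$\underline v/\sqrt p$. So Lemma~\ref{lem:tail} applies with
\[
\bar K=1,\qquad G_0=\frac{\underline v\,|\tilde\gamma-\gamma|}{2\sqrt p},\qquad
q=\frac{\underline v}{2p},\qquad h=\frac1J,\qquad\varepsilon=R^{-1/9}.
\]
Take $n=\lfloor C_1^{-1}\log(x/10)\rfloor$. Then
$\exp(-me^{C_1n})\ge R^{-1/10}>\varepsilon$. For large $x$ we also have $n\ge1$
and $h\le4e^{-x/(4p)}\le10/x\le e^{-C_1n}$. The lemma gives
$P^\vee(y_1\ge nG_0/5-C_1)>\varepsilon$. On the other hand, the cells that meet
$\{y_1>2\}$ have $\bar P$-measure zero, so $P^\vee(y_1>2)\le\varepsilon$. Hence
$nG_0\le5(C_1+2)$, and Lemma~\ref{lem:T}(b) completes the proof.\qed

\subsection{Lower Bound in Theorem~\ref{thm:minimax}}

Let $n$ be the smallest positive integer with $2^nm\ge\log(12R)$. Then
$n\le C/r^*(m,R)$. Let $\theta_1=(\lambda,0')'$ with $\lambda=c/n$, where $c$ is
so small that $\theta_1\in\Theta$ and $\gamma_y\le1/(19n)$. Take $(A,Z)$ from
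Lemma~\ref{lem:two}, independent Bernoulli$(1/2)$ covariates, and
\[
y_i=\tfrac13\big(1+Z_i-\gamma_yA/m\big).
\]
Let $P^{(0)}$ be the law of $W$ given $|A|\le18mn$, and let $P^{(1)}$ be its law
given $|A+Z_+|\le18mn$. By \eqref{eq:example} and Lemma~\ref{lem:two}(a),
$P^{(0)}\in\cP_m(0)$ and $P^{(1)}\in\cP_m(\theta_1)$.

Both conditioning events are contained in $\{|A|\le19mn\}$, so the outcomes lie
in $[0,1]$. Both contain $\{|A|\le17mn\}$, so under either law
$E(y_1-y_2)^2\ge(1/5-3e^{-6})/9>1/50$. The covariate block of
$E(w_1-w_2)(w_1-w_2)'$ is $I_{p-1}/2$, and the cross moments vanish. Thus
$P^{(0)}\in\cB_m(0)$ and $P^{(1)}\in\cB_m(\theta_1)$.

By Lemma~\ref{lem:two}(c), the total variation distance between the two laws is
at most $6\exp(-2^nm)\le1/(2R)$. Between their $R$-fold products it is at most
$1/2$. For any estimator, the sum of the two risks is therefore at least
$\lambda/2$.\qed

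\subsection{Proof of Theorem~\ref{thm:cs}(a)}

By \eqref{eq:ED} and Markov's inequality,
$\Pr(\theta_0\notin\hat C_1)\le\delta/2$. For $\hat C_2$, condition on the first
half of the sample. Let $\bar E$ denote expectation under the average law of the
remaining groups, which belongs to $\cP_m(\theta_0)$.

We have $|b_RK_l|\le1/2$, and $e^{z-z^2}\le1+z$ for $|z|\le1/2$. For each group
this gives
\[
E\exp(-b_RK_l-b_R^2K_l^2)\le1-b_REK_l\le\exp(-b_REK_l).
\]
Multiply over groups and apply Markov's inequality. It follows that
$\bar EK_l\le\hat V_l$ except with probability $e^{-\kappa_l}$. Hoeffding's
inequality for the real and imaginary parts, which lie in $[-3,3]$, gives
\[
\big|(\mathbb E_2-\bar E)H_l(T_{\pi(\theta_0)}W)\big|\le6(\kappa_l/R_2)^{1/2}
\]
except with probability $4e^{-\kappa_l}$. When both bounds hold, \eqref{eq:mi}
shows that $\theta_0$ satisfies the $l$th inequality. Finally,
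$\sum_l5e^{-\kappa_l}=\delta/2$.\qed

\subsection{Proof of Theorem~\ref{thm:cs}(c) and (d)}

For (c), by compactness of $\Theta$ it suffices to show the following. If
$\theta_R\in U_R$ converges to $\theta^*$ along a subsequence, then
$\theta^*\in\Theta_I(P)$. Let $\tilde P_R\in\cP_m(\theta_R)$ satisfy
$D_R(P,\tilde P_R)\le R^{-1/9}$. Since $J\to\infty$, the $\tilde P_R$ converge
weakly to $P$. Hence $T_{\pi(\theta_R)}\tilde P_R$ converges weakly to
$T_{\pi(\theta^*)}P$, and Lemma~\ref{lem:T}(d) applies.

For (d), constants may depend on $P$, and we may assume $c_0\le1/2$. Let $R$ be
so large that $\mathcal S\subset[-J,J]^{mp}$. Let $\tilde\theta\in U_R$ differ
from $\theta=\theta_0$, and put
$\omega=(\tilde\gamma-\gamma)/|\tilde\gamma-\gamma|$. Take $I_j=\{j\}$ for
$j=1,2,3$, and $S=S_{\theta,\sigma_1}$. The map $S$ is linear and idempotent,
preserves $w_3-w_1$, and maps $\mathcal S$ into itself. Let
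$\bar K=\max_{\mathcal S}\|W\|$ and
\[
d_0=\min_{|z|=1}\max_{W\in\mathcal S}z'(w_3-w_1).
\]
Assumption~\ref{as:rank}, exchangeability and compactness give $d_0>0$. Define the
linear function
\[
\ell(W)=y_1(SW)+(4\bar K/d_0)\,\omega'(w_3-w_1),
\]
where $y_1(SW)$ is the first outcome in $SW$. It satisfies $\ell(SW)=\ell(W)$,
$\ell(W\oplus t)=\ell(W)+t$ and $|\ell(W)|\le C_2\|W\|$, with $C_2$ independent of
$\omega$.

Choose a maximizer $W^*$ of $\ell$ on $\mathcal S$ with $SW^*=W^*$. The first term
of $\ell$ lies in $[-\bar K,\bar K]$ on $\mathcal S$, so
$\omega'(w_3^*-w_1^*)\ge d_0/2$. The shift $\Delta$ associated with $W^*$ thus
satisfies $\Delta\ge|\tilde\gamma-\gamma|d_0/(2m)$. By maximality,
$W^*\oplus\Delta$ is at distance at least $\Delta/C_2$ from $\mathcal S$.

Let $\rho=c\Delta$, with $c$ so small that $\rho\le1$ and
$((2L)^3+1)\rho<\Delta/C_2$. Suppose that $1/J\le\rho$ and
$R^{-1/9}<(c_0\rho^\nu)^{64}$. Lemma~\ref{lem:chain} with $n=1$ then gives
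$P^\vee(B(W^*\oplus\Delta,(2L)^3\rho))>R^{-1/9}$. But this cube, enlarged by
$1/J$, misses $\mathcal S$, so closeness gives the opposite inequality. Therefore
$|\tilde\theta-\theta_0|\le C(J^{-1}+R^{-1/(576\nu)})$ on $U_R$.\qed

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

Let $V=T_{\pi(\theta_0)}W$ and $N=N_m(\theta_0)$, so that $v_i=Na+N\xi_i$. The set
$\mathcal N=\{N_m(\theta_0):m\ge4\}\cup\{I_p\}$ is compact and consists of
invertible matrices. Constants may now depend on $\theta_0$, $\delta$, and the
laws of $a$ and $\xi$.

\subsection{Proof of Theorem~\ref{thm:add}(a)}

\emph{Step 1: the population moments.} Let $\varphi_N$ and $\varphi^a_N$ be the
characteristic functions of $N\xi$ and $Na$. For small $s$ and $t$, let $H^0$ and
$K^0$ be the statistics with constant
$c^0=\varphi_N(s)\varphi_N(t)/\varphi_N(\tau)$. Given $a$, the mean of
$\psi(v_1,v_2)$ is zero. Hence $EK^0=0$.

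For $\theta\in\Theta$, write $T_{\pi(\theta)}W=T_kV$ as in Lemma~\ref{lem:T}(b),
and let $\eta=-k/m$. Then $|k|\le\bar k$ for a constant $\bar k$, and
$\eta_y\ge-1/4$. Independence gives
\begin{equation}\label{eq:EH}
EH^0(T_kV)=\varphi^a_N(\tau-\tau_yk)\,\varphi_N(\tau_y\eta)^{m-2}\,\Psi_{s,t}(N,\eta),
\end{equation}
where
\[
\Psi_{s,t}(N,\eta)=\varphi_N(s+\tau_y\eta)\varphi_N(t+\tau_y\eta)
-c^0\varphi_N(\tau+\tau_y\eta)\varphi_N(\tau_y\eta).
\]
Both characteristic functions differ from one by at most $C|z|$ at a point $z$.
So there is an $r_0>0$ such that, for $|s|,|t|<r_0$, the first two factors in
\eqref{eq:EH} have modulus at least $1/2$ for all $m$ and $\theta$. We also take
$r_0$ so small that, for all $|\eta|\le\bar k$ and $N\in\mathcal N$, every argument
of $\varphi_N$ above lies in a ball on which $|\varphi_N-1|\le1/4$. In particular
$|c^0|\le4/3$.

\emph{Step 2: separation.} Write $\eta=\rho\omega$. Since $\Psi_{s,t}(N,0)=0$, the
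function $\Psi_{s,t}(N,\rho\omega)/\rho$ extends continuously to the compact set
\[
\{(N,\omega,\rho):N\in\mathcal N,\ |\omega|=1,\ 0\le\rho\le\bar k,\
\rho\omega_y\ge-1/4\}.
\]
We claim that at each point of this set it is nonzero for some $|s|,|t|<r_0$.
Suppose not. Let $\Lambda=\log\varphi_N$, which is twice continuously
differentiable near zero. Put $\Lambda_\omega=\omega'\nabla\Lambda$ and
$d(x)=\Lambda_\omega(x\omega)$. We show that $d$ is affine near zero.

If $\rho=0$, the extended function equals
\[
\varphi_N(s)\varphi_N(t)\,\tau_y\,
\{\Lambda_\omega(s)+\Lambda_\omega(t)-\Lambda_\omega(s+t)-\Lambda_\omega(0)\}.
\]
The term in braces vanishes when $\tau_y\ne0$, and hence everywhere by
continuity. So $d(x)+d(z)=d(x+z)+d(0)$ for small $x$ and $z$, and $d$ is affine.

If $\rho>0$, take logarithms in $\Psi_{s,t}=0$. It follows that
$\Lambda(s+\tau_y\eta)-\Lambda(s)+\Lambda(t+\tau_y\eta)-\Lambda(t)$ depends on
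$(s,t)$ only through $\tau$. Differentiating in the direction $(\omega,-\omega)$
gives
\begin{equation}\label{eq:fe}
\Lambda_\omega(s+\tau_y\eta)-\Lambda_\omega(s)
=\Lambda_\omega(t+\tau_y\eta)-\Lambda_\omega(t).
\end{equation}
If $\omega_y=0$, put $s=x\omega$ and $t=ze_1$ in \eqref{eq:fe}. Then
$d(x+\rho z)-d(x)$ does not depend on $x$, so $d$ is affine. If $\omega_y\ne0$,
put $s=x\omega$ and $t=z\omega$. Then
\[
d(x+(x+z)\eta_y)-d(z+(x+z)\eta_y)=d(x)-d(z).
\]
Dividing by $x-z$ and letting $z\to x$ gives $d'((1+2\eta_y)x)=d'(x)$. The factor
$1+2\eta_y$ is positive and differs from one. Iterating with this factor or its
reciprocal gives $d'(x)=d'(0)$, so $d$ is again affine.

In every case $\Lambda(x\omega)$ is a polynomial of degree at most two near
$x=0$. Then $\omega'N\xi$ has the moments of a Gaussian or constant variable, and
so is one. This contradicts Assumption~\ref{as:add} and proves the claim.

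By continuity, $(s,t)$ may be taken rational. By compactness, finitely many pairs
suffice for the whole set. With \eqref{eq:EH} and Lemma~\ref{lem:T}(b), we obtain
a finite index set $\mathcal L$ such that
\begin{equation}\label{eq:sep}
\max_{l\in\mathcal L}\big|EH_l^0(T_{\pi(\theta)}W)\big|\ge
\frac{c\,|\theta-\theta_0|}m\qquad\text{for all }m\ge4,\ \theta\in\Theta.
\end{equation}
If $\theta\in\Theta_I(P)$, the left side is zero by \eqref{eq:mi} and $EK_l^0=0$.
This proves identification.

\emph{Step 3: sampling errors.} Fix $l\in\mathcal L$. The terms in the numerator
and denominator of $\hat c_l$ are unchanged by a common shift of the $w_i$. Their
means are $\varphi_N(s_l)\varphi_N(t_l)\varphi_N(-\tau_l)$ and
$|\varphi_N(\tau_l)|^2\ge9/16$. Since $|c_l^0|\le4/3$, it follows that
$\hat c_l-c_l^0=O_p(R^{-1/2})$.

Condition on the first half of the sample. The statistic $K_l$ may be evaluated at
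$(N\xi_i)_i$. There $H_l$ and $H_l^\dagger$ are independent. Each is an average of
$m_4$ i.i.d.\ terms that are bounded by 3 and have mean
$(c_l^0-\hat c_l)\varphi_N(\tau_l)$. Hence
\[
0\le EK_l\le|\hat c_l-c_l^0|^2,\qquad
EK_l^2\le\big(9/m_4+|\hat c_l-c_l^0|^2\big)^2=O_p(m^{-2}).
\]
Since $m\le\sqrt R$ and $b_R=m/(18\sqrt R)$, the inequalities of Chebyshev and
Markov give $\hat V_l=O_p(m^{-1}R^{-1/2})$.

Next, $|H_l-H_l^0|\le|\hat c_l-c_l^0|$ everywhere. The functions
$H_l^0(T_kV)=H_l^0(V)\exp(-\ii\tau_{l,y}k'\bar v)$ are bounded by 3. They are
Lipschitz in $k$ with constant $3|\tau_l||\bar v|$, whose second moment is bounded
uniformly in $m$. We use the following maximal inequality
\citep[Example 19.7 and Corollary 19.35]{vdv}. For a uniformly bounded class that
is Lipschitz in a parameter ranging over a bounded subset of $\RR^p$, the expected
supremum of the empirical process is at most a constant. That constant depends
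only on the uniform bound, the parameter set, and a bound on the second moment of
the Lipschitz coefficient. Therefore
\[
\sup_{\theta\in\Theta}\big|\mathbb E_2H_l(T_{\pi(\theta)}W)
-EH_l^0(T_{\pi(\theta)}W)\big|=O_p(R^{-1/2}).
\]
Combining these bounds with \eqref{eq:sep} and the definition of $\hat C_2$,
\[
\sup_{\theta\in\hat C_2}|\theta-\theta_0|
=m\,O_p\big(m^{-1/2}R^{-1/4}+R^{-1/2}\big)=O_p\big((m^2/R)^{1/4}\big).
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:add}(b)}

Let $k_0=c_1(m^2/R)^{1/4}$ for a small constant $c_1\le1/2$. Define $\theta_1$ by
$T_{\pi(\theta_1)}=T_{k_0e_1}T_{\pi(\theta_0)}$, that is, by
$\pi(\theta_1)=\pi(\theta_0)+k_0(e_1-\pi(\theta_0))$. By the Lipschitz bounds in
the proof of Lemma~\ref{lem:T}, $\theta_1\in\Theta$ for small $c_1$, and
$\lambda_1-\lambda_0\ge ck_0$. We construct a law in $\cP_m(\theta_1)$ within
Hellinger distance $Ck_0^2/m$ of $P$.

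Let $n_m=(m-1)/(m-1+\lambda_0)$, so that $Ne_1=n_me_1$. Put
\[
\zeta_i=\frac{e_1'N(\xi_i-E\xi_i)}{n_m},\qquad\sigma_\zeta^2=E\zeta_i^2,\qquad
\rho=\frac{k_0}{1-k_0},\qquad A=\alpha-\rho\bar\zeta .
\]
The $i$th entry of $T_{\pi(\theta_1)}W$ is
\begin{equation}\label{eq:rep}
N\xi_i+(1-k_0)n_mAe_1+f(\tilde a)
\end{equation}
for an affine function $f$. The vector $(A,\xi_1,\dots,\xi_m)$ is independent of
$\tilde a$. With respect to the product of Lebesgue measure and the law of
$(\xi_i)_i$, it has density $g(x+\rho\bar\zeta)^2$ at $A=x$. Consider instead the
density $g(x)^2Y^2$, where
\[
Y=\prod_{i=1}^m\frac{1+t(x)\zeta_i}{(1+t(x)^2\sigma_\zeta^2)^{1/2}},\qquad
t(x)=\frac{\rho\,g'(x)}{m\,g(x)}.
\]
Under this density the $\xi_i$ are i.i.d.\ given $A$. Keeping $\tilde a$
independent, the vector \eqref{eq:rep} then has a law in $\cM_m$. Its image under
$T_{\pi(\theta_1)}^{-1}$ is a law $\tilde P\in\cP_m(\theta_1)$.

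Hellinger distance does not increase under measurable maps. The distance between
$P$ and $\tilde P$ is therefore at most the $L^2$ norm of
$g(x+\rho\bar\zeta)-g(x)Y$. We compare both terms with
\[
g(x)+\rho\bar\zeta g'(x)=g(x)Y_1,\qquad Y_1=1+t(x)\sum_i\zeta_i .
\]
By Taylor's formula and Minkowski's inequality,
\[
\|g(x+\rho\bar\zeta)-g(x)Y_1\|_2\le\tfrac12\rho^2(E\bar\zeta^4)^{1/2}\|g''\|_2
\le C\rho^2/m .
\]
For fixed $x$, let $z=t(x)^2\sigma_\zeta^2$. Then $EY^2=1$, $EY_1^2=1+mz$ and
$EYY_1=(1+mz)(1+z)^{-m/2}$. Since $(1+z)^{-m/2}\ge1-mz/2$, we get
$E(Y-Y_1)^2\le m^2z^2$. Hence
\[
\|g(x)(Y-Y_1)\|_2^2\le\frac{\sigma_\zeta^4\rho^4}{m^2}\int\frac{(g')^4}{g^2}.
\]
The Hellinger distance is thus at most $Ck_0^2/m$. The total variation distance
between the $R$-fold products is at most $C\sqrt R\,k_0^2/m=Cc_1^2$, which is at
most $\delta$ for small $c_1$.

A valid confidence set contains $\theta_1$ with probability at least $1-\delta$
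under $\tilde P$, and so with probability at least $1-2\delta$ under $P$. Under
$P$ it therefore contains both $\theta_0$ and $\theta_1$ with probability at least
$1-3\delta$.\qed

\end{document}
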